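\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mutual Singularity for the Heat Equation\\ from One Fourier Mode at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Coverage guarantees for learned simulators depend on how far the data distribution moves between calibration and deployment. Stiller, Schneider, and H\"ullermeier showed that in function space this shift can be as large as possible: for the heat equation with a Gaussian initial condition, the laws of the solution at distinct times have total variation distance one. Their proof computes Cameron--Martin spaces and invokes the Feldman--H\'ajek theorem. We prove the same statement in a few lines from the definition of total variation, by asking whether one Fourier coefficient lies below an explicit threshold. The proof involves a single scalar normal variable and uses no theorem on equivalence or singularity of measures. It also gives a rate at finite resolution and extends to non-Gaussian initial conditions with dependent coefficients.
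\end{abstract}

\section{Introduction}\label{sec:intro}

Learned surrogates for partial differential equations (PDEs) are often calibrated at one time and deployed at a later one. Conformal prediction (CP) \citep{vovk} equips such models with prediction sets, but its basic guarantee assumes exchangeable data. Two standard remedies are to reweight by a likelihood ratio \citep{tibshirani} and to subtract a penalty measured in total variation (TV) distance \citep{barber}. Both need the earlier and the later distribution to overlap.

\paragraph{Singularity in function space}
\citet{stiller} showed that there may be no overlap at all. Their main theorem (Theorem~4.1 there) concerns the heat equation on an interval, started from a Gaussian random field. It states that the solution laws at two different times are at TV distance $1$, however close the times are.

\paragraph{What the existing proof requires}
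The original argument propagates the covariance operator through the heat semigroup, determines the Cameron--Martin space at each time, and constructs a function that lies in one of these spaces but not in the other. The passage from there to singularity is left to the Feldman--H\'ajek theorem, and no event that distinguishes the two times is exhibited. Writing down such an event makes all of these steps unnecessary.

\paragraph{Our contributions}
\begin{enumerate}
\item We prove the theorem of \citet{stiller} at full strength by evaluating both laws on a set defined by one Fourier coefficient (Theorem~\ref{thm:main}).
\item We read off from the proof a bound on how fast the TV distance approaches $1$ with the number of observed modes (Proposition~\ref{prop:rate}).
\item We show that the same sets work without Gaussianity, and even when the two solutions start from different distributions (Proposition~\ref{prop:general}).
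\end{enumerate}
The last two items are by-products and play no role in the first.

\section{Related work}\label{sec:related}

The only written proof of Theorem~\ref{thm:main} that we know is the original one. Several established methods apply to it, however, and we borrow ideas from the last two below.

\paragraph{The Gaussian dichotomy}
Two Gaussian measures are either equivalent or mutually singular \citep{feldman,hajek}, and equivalence forces their Cameron--Martin spaces to coincide. This is the route of \citet{stiller}. The theory decides every Gaussian case, which is far more than the heat equation calls for.

\paragraph{Product measures}
For fields with independent coefficients, the theorem of \citet{kakutani} reduces singularity to the vanishing of an infinite product of Hellinger integrals. \citet{thomann} describe its Gaussian form and its use in separating the laws of Schr\"odinger evolutions at distinct times. It would also settle Theorem~\ref{thm:main}, but the singularity would again come from the cited theorem, and the joint law of all coefficients would be needed.

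\paragraph{Parabolic smoothing}
\citet[Section~1]{nikov} point out that a parabolic flow cannot leave a Gaussian measure of finite Sobolev regularity quasi-invariant, because solutions become smooth while smooth functions form a null set. This is the case $t=0$ in a periodic setting. (Their main theorem makes a different and much harder comparison, between the Navier--Stokes and heat flows.) A full proof along these lines needs the smoothing property, the almost sure roughness of the field, and a measurable transfer to $t>0$ by backward uniqueness. Our sets express the same mechanism in a single mode, where these three steps reduce to cancelling an exponential factor.

\paragraph{One-dimensional projections}
Proving singularity through a sequence of linear functionals is a classical idea and is the closest precedent for our argument. It underlies the fact that equivalent Gaussian measures must give comparable variances to linear functionals \citep[Chapter~III]{ibragimov}, and it proves the singular half of the Cameron--Martin theorem in \citet{hairer}. These arguments compare the two projected Gaussian laws. We instead let the PDE set the threshold. The difference of the two probabilities is then the probability of one event for the initial condition, so neither evolved law has to be identified and no general criterion has to be proved first.

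\section{Background}\label{sec:background}

\subsection{Total variation distance}

For Borel probability measures $\gP$ and $\gQ$ on the same space,
\begin{equation}\label{eq:tv}
  \dTV(\gP,\gQ) := \sup_{A \text{ Borel}} |\gP(A)-\gQ(A)| \;\in\; [0,1].
\end{equation}
Every set $A$ therefore provides a lower bound. The measures are \emph{mutually singular} if some Borel set has probability $0$ under one and probability $1$ under the other.

\subsection{The heat equation as an operator mapping}

Let $H=L^2(0,1)$ with inner product $\ip{\cdot}{\cdot}$, and let $\Lambda$ be the Laplacian with homogeneous Dirichlet boundary conditions. For $n\ge1$, put
\[
  e_n(x)=\sqrt2\,\sin(n\pi x), \qquad \lambda_n=(n\pi)^2 .
\]
The $e_n$ form an orthonormal basis of $H$, and $\Lambda e_n=-\lambda_n e_n$. Write $S_s:H\to H$ for the operator that sends an initial condition to the solution of $\partial_s u=\Lambda u$ at time $s$. Two integrations by parts give $\frac{d}{ds}\ip{u}{e_n}=-\lambda_n\ip{u}{e_n}$ for $s>0$, and hence the usual formula
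\begin{equation}\label{eq:decay}
  \ip{S_s v}{e_n}=e^{-s\lambda_n}\ip{v}{e_n}, \qquad v\in H,\ s\ge0 .
\end{equation}

\section{Separating two times with one mode}\label{sec:main}

We fix the setting, prove the theorem, and then record what else the proof gives.

\subsection{Problem setting}

\paragraph{Initial conditions}
A random element $u_0$ of $H$ has law $\gN(0,C)$ if $\ip{u_0}{f}\sim\gN(0,\ip{Cf}{f})$ for every $f\in H$. As in \citet{stiller}, we take $C=(I-\Lambda)^{-1}$.\footnote{Such a field is given by $\sum_n(1+\lambda_n)^{-1/2}\xi_ne_n$ with independent standard normal $\xi_n$. The series converges in $H$ almost surely because $\sum_n(1+\lambda_n)^{-1}<\infty$.} Choosing $f=e_n$ in the definition gives
\begin{equation}\label{eq:marginal}
  \sqrt{1+\lambda_n}\;\ip{u_0}{e_n}\sim\gN(0,1).
\end{equation}

\paragraph{Solution laws}
For $s\ge0$, let $\gP_s$ be the law of $S_su_0$ on $H$, that is, $\gP_s(A)=\sP(S_su_0\in A)$.

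\subsection{Maximal shift in function space}

The idea is to undo $t+\delta$ units of decay in one high mode and check whether the result has size at most $1$. For a solution observed at time $t+\delta$, this returns the initial coefficient, which is typically small. For a solution observed at time $t$, it overshoots by the factor $e^{\delta\lambda_n}$.

\begin{theorem}[Stiller, Schneider, and H\"ullermeier]\label{thm:main}
Let $\gP_s$ be the law at time $s$ of the solution of the Dirichlet heat equation on $(0,1)$ with initial condition $u_0\sim\gN(0,(I-\Lambda)^{-1})$. For all $t\ge0$ and $\delta>0$,
\[
  \dTV(\gP_t,\gP_{t+\delta})=1 .
\]
\end{theorem}

\begin{proof}
Let $c_n=\ip{u_0}{e_n}$, and consider the closed set
\[
  A_n=\big\{v\in H:\ |\ip{v}{e_n}|\le e^{-(t+\delta)\lambda_n}\big\}.
\]
By \eqref{eq:decay}, we have $S_{t+\delta}u_0\in A_n$ exactly when $|c_n|\le1$, and $S_tu_0\in A_n$ exactly when $|c_n|\le e^{-\delta\lambda_n}$. So by \eqref{eq:tv} and \eqref{eq:marginal}, with $Z\sim\gN(0,1)$,
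\begin{equation}\label{eq:key}
\begin{aligned}
  \dTV(\gP_t,\gP_{t+\delta})
  \;\ge\; \gP_{t+\delta}(A_n)-\gP_t(A_n)
  &= \sP\big(e^{-\delta\lambda_n}<|c_n|\le1\big)\\
  &= \sP\Big(\sqrt{1+\lambda_n}\,e^{-\delta\lambda_n}<|Z|\le\sqrt{1+\lambda_n}\Big).
\end{aligned}
\end{equation}
As $n\to\infty$, the lower endpoint tends to $0$ and the upper endpoint to $\infty$, so the last probability tends to $1$.
\end{proof}

\begin{remark}[A set attaining the supremum]
Let $B$ be the Borel set of all $v$ that lie in $A_n$ for all but finitely many $n$. The coefficients of any element of $H$ tend to zero, so $B$ contains every solution at time $t+\delta$, and $\gP_{t+\delta}(B)=1$. Fatou's lemma gives $\gP_t(B)\le\liminf_n\gP_t(A_n)=0$. Thus $B$ is an explicit witness of mutual singularity.
\end{remark}

\subsection{Effect of spectral resolution}

In applications only finitely many modes are observed. Since $A_n$ depends on one coefficient, the bound \eqref{eq:key} remains available there.

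\begin{restatable}{proposition}{rateProp}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, let $\gP_s^{(p)}$ be the law on $\mathbb{R}^p$ of the first $p$ sine coefficients of $S_su_0$. For all $p\ge1$, $t\ge0$, and $\delta>0$,
\[
  1-\dTV\big(\gP_t^{(p)},\gP_{t+\delta}^{(p)}\big)
  \;\le\; \sqrt{1+\pi^2p^2}\;e^{-\delta\pi^2p^2}+2e^{-\pi^2p^2/2}.
\]
\end{restatable}

\begin{proof}[Proof sketch]
Take $n=p$ in \eqref{eq:key} and bound the probability that $|Z|$ misses the interval on either side. Appendix~\ref{app:rate} gives the details.
\end{proof}

For example, with $\delta=0.01$, twelve modes already give a TV distance above $0.9999$ for every $t$.

\subsection{Extension to other initial distributions}

The sets $A_n$ do not depend on the law of $u_0$. All that matters is that the initial coefficients of the solution observed earlier are unlikely to be extremely small.

\begin{restatable}{proposition}{generalProp}\label{prop:general}
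Let $u_0$ and $w_0$ be arbitrary random elements of $H$, and let $\gP_s$ and $\gQ_s$ be the laws of $S_su_0$ and $S_sw_0$. If $\delta>0$ satisfies
\[
  \liminf_{n\to\infty}\ \sP\big(|\ip{u_0}{e_n}|\le e^{-\delta\lambda_n}\big)=0,
\]
then $\dTV(\gP_t,\gQ_{t+\delta})=1$ for every $t\ge0$. The hypothesis holds for all $\delta>0$ if each $\ip{u_0}{e_n}$ has a density bounded by a constant $M_n$ with $\log M_n=o(n^2)$.
\end{restatable}

\begin{proof}[Proof sketch]
Bessel's inequality gives $\gQ_{t+\delta}(A_n)\to1$, and the hypothesis says that $\gP_t(A_n)\to0$ along a subsequence. Appendix~\ref{app:general} gives the details.
\end{proof}

This covers fields in $H$ whose coefficients are Laplace, logistic, or Cauchy with polynomially decaying scales, whatever the dependence between them.

\section{Limitations}

The proof uses the explicit decay \eqref{eq:decay} and the fact that the rates $\lambda_n$ are unbounded. When singularity arises only from many small discrepancies, as for $\gN(0,C)$ and $\gN(0,2C)$, single-mode bounds do not tend to $1$ and the modes must be combined. Some condition on the initial law is also necessary: for $u_0=Ze_1$ with $Z\sim\gN(0,1)$, the laws at all times are equivalent. Proposition~\ref{prop:rate} concerns spectral truncation and makes no claim about finite-difference grids. Finally, these are results on the laws of the states. They do not exclude CP guarantees based on a score whose own law changes little over time.

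\section{Discussion}

The maximal distribution shift found by \citet{stiller} comes from a mismatch of two scales. The $n$th initial coefficient has size about $1/n$, while a time step $\delta$ multiplies it by $e^{-\delta\pi^2n^2}$. One threshold therefore tells the two times apart with an error that vanishes as $n$ grows. Evolved covariance operators, Cameron--Martin spaces, independence of the modes, and dichotomy theorems can all be left out of the proof. Proposition~\ref{prop:general} shows in addition that the obstruction to likelihood-ratio weighting persists well beyond Gaussian models.

\appendix

\section{Proofs of the extensions}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\rateProp*

\begin{proof}
Put $b=\sqrt{1+\lambda_p}$ and $a=b\,e^{-\delta\lambda_p}$. For every $s\ge0$, the set $\{x\in\mathbb{R}^p:|x_p|\le e^{-(t+\delta)\lambda_p}\}$ has probability $\gP_s(A_p)$ under $\gP_s^{(p)}$. The equalities in \eqref{eq:key} therefore give
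\[
  1-\dTV\big(\gP_t^{(p)},\gP_{t+\delta}^{(p)}\big)\;\le\;\sP(|Z|\le a)+\sP(|Z|>b).
\]
The standard normal density is at most $1/2$, so $\sP(|Z|\le a)\le a$. By symmetry and Markov's inequality,
\[
  \sP(|Z|>b)\le 2e^{-b^2}\,\mathbb{E}\big[e^{bZ}\big]=2e^{-b^2/2}\le 2e^{-\lambda_p/2}.
\]
Substituting $\lambda_p=\pi^2p^2$ gives the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\generalProp*

\begin{proof}
With $A_n$ as in the proof of Theorem~\ref{thm:main}, equation \eqref{eq:decay} gives, for every $n$,
\[
  \dTV(\gP_t,\gQ_{t+\delta})
  \;\ge\;\gQ_{t+\delta}(A_n)-\gP_t(A_n)
  =\sP\big(|\ip{w_0}{e_n}|\le1\big)-\sP\big(|\ip{u_0}{e_n}|\le e^{-\delta\lambda_n}\big).
\]
By Bessel's inequality, $\ip{w_0}{e_n}\to0$ for every realization of $w_0$. The first probability on the right thus tends to $1$ by dominated convergence. The second tends to $0$ along a subsequence by hypothesis, so the TV distance is $1$.

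Under the density assumption, the second probability is at most $2M_ne^{-\delta\pi^2n^2}$, which tends to $0$ for every $\delta>0$.
\end{proof}

\end{document}
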